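# A Watched Literal Scheme That Is Constant-Competitive on Every First-Order Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order watched literal scheme must decide which literals to watch and which clause instances to keep. We show that these decisions can be made online at a constant loss. We define a calculus of watch certificates that allows factoring, moving watches, splitting, sharing and a bounded number of generalization steps. For a fixed clause and any sequence of pushes and backtracks on a ground trail, our deterministic algorithm detects all propagations and conflicts. Its total time is linear in the length of the sequence plus the least number of certificate updates achievable with full knowledge of the future. A similar bound holds under a memory budget. The constant depends on the clause, and our bound on it is exponential in the clause size. Up to such a constant, the algorithm is never slower than any reasonable run of the two-watched literal calculus of Briefs et al. On some clauses with $k$ literals it takes time $O(n)$ where every such run creates $n^{k-2}$ instances.

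## 1 Introduction

A CDCL SAT solver avoids inspecting most of its clauses by watching two literals in each [14]. Briefs et al. [5], refining [7], lifted this idea to first-order clauses over a trail of ground literals. Their calculus TWFO creates a clause instance whenever the trail falsifies an instance of a watched literal, and the new instance receives watches of its own. In their experiments TWFO beats a dynamic programming baseline (DP) on long clauses but not always on short ones, and they suggest combining the two.

With variables, the choice of watches matters far more than in SAT. Suppose we want to detect conflicts of
$$\neg P(x)\lor\neg R(x,y)\lor\neg Q(y).$$
While the trail has no $Q$-literal, watching $\neg Q(y)$ is free, whereas watching $\neg P(x)$ creates one instance per $P$-literal. After the next backtrack the situation may be reversed. Every instance faces the same choice, and the right answer depends on the future. How much must an online algorithm lose against the best choices?

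We show that it loses only a factor depending on the clause. Our benchmark, $\mathrm{OPT}$, is the least cost of maintaining a *watch certificate* when all $T$ trail operations are known in advance. The benchmark may move watches, discard instances, split clauses, share subproblems, and generalize instances up to a fixed depth. It pays only for what it adds to the certificate, and nothing for finding it. For a fixed clause we prove the following.

- A deterministic online algorithm runs in total time $O(T+\mathrm{OPT})$. Given $s$, a variant uses $O(s)$ memory besides a trail index and competes with all offline schemes whose certificates have size at most $s$ (Theorem 12).
- Up to a constant factor, this time is at most the work of any reasonable TWFO run. It is also at most $T$ plus the work of DP, if DP does not stop at the first conflict (Lemmas 13 and 14).
- There are inputs of length $O(n)$ for a clause with $k$ literals on which the algorithm takes time $O(n)$. On these, every reasonable TWFO run needs $n^{k-2}$ steps, and so does DP with any fixed literal order (Lemma 15).

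The algorithm has two ingredients. Each instance tries its options in circular order. Each dependency that is lost pays for exactly one step towards repairing the subproblem it depended on.

The optimality is relative to the certificate calculus, not to all algorithms. The bounds are amortized, and backtracking takes time, which the bounds include.

The circular order comes from Gent [12], who proved that it minimizes, up to a constant, the amortized time per branch spent searching a ground clause for a new watch. Competing with the cheapest proof of a *static* input was studied for AND/OR trees by Charikar et al. [8] and, with different certificates, for joins by Ngo et al. [15]. Bhattacharya et al. [4] give dynamic algorithms whose number of *changes* is competitive, leaving running time aside. Our certificates combine truth maintenance [10] with AND/OR search and caching [9]. Our potential function measures the distance to an offline solution, in the manner of [6, 17]. We know of no earlier competitive bound on the running time of first-order propagation.

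Section 2 fixes notation. Section 3 defines the problem and the benchmark, and then presents and analyzes the algorithm. Section 4 derives the running time and compares it with TWFO, DP and known worst-case bounds. Section 5 concludes.

## 2 Preliminaries

We use first-order logic without equality, with arbitrary function symbols. Clauses are multisets of literals, and $\operatorname{comp}(L)$ is the complement of $L$. Throughout, $C=L_1\lor\dots\lor L_k$ is a fixed clause with $m$ variables, and $\gamma\ge0$ is a fixed integer. The notation $O_C$ hides factors that depend only on $C$ and $\gamma$.

A *trail* $M$ is a consistent sequence of distinct ground literals. A literal $L$ is *true* if $L\in M$, *false* if $\operatorname{comp}(L)\in M$, and *unassigned* otherwise. A *run* starts with the empty trail at time $0$ and performs $T$ operations. Each operation pushes one literal or removes a suffix.

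Every push creates a new *entry*, even if the same literal was pushed before. An entry $K$ *matches* $L$ with $\tau$ if $\operatorname{comp}(K)=L\tau$ and $\operatorname{dom}(\tau)=\operatorname{vars}(L)$. A *horizon* $h$ is an entry of $M$ or $\infty$. We write $M|h$ for the prefix ending with $h$, and put $M|\infty=M$.

We work on a RAM with constant-time dictionary operations. Ground terms are shared and passed as pointers, and we do not count the memory they occupy.

## 3 Competitive Propagation & Conflict Detection

We first state what has to be computed. We then define the offline schemes to compete with, and finally give the online algorithm.

### 3.1 Problem Statement

As in [5], $C$ is a *conflict* if all literals of some instance are false. It *propagates* an unassigned, possibly non-ground literal $L$ if some instance consists of false literals and one or more copies of $L$.

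**Definition 1 (Factors and Solutions).** A *factor* is a set $I\subseteq\{1,\dots,k\}$ such that the literals $L_i$, $i\in I$, have a most general unifier $\theta_I$. Its *body* is the multiset $D_I=\{L_j\theta_I\mid j\notin I\}$. Its *head* is $H_I=L_i\theta_I$ for $i\in I$. For $I=\emptyset$ we let $\theta_I$ be the identity and $H_I=\bot$. A *solution* of $I$ is a ground substitution $\rho$ with domain $\operatorname{vars}(D_I)$ such that all literals of $D_I\rho$ are false.

The problem is to maintain an explicit set $F$ with two properties.

- **Soundness.** Every member of $F$ is $H_I\rho$ for some factor $I$ and solution $\rho$.
- **Completeness.** For every factor $I$ and solution $\rho$, either $H_I\rho\in F$ or $H_I\rho$ is true.

Then $C$ is a conflict if and only if $\bot\in F$, and $C$ propagates every unassigned literal in $F$. Conversely, suppose $C\mu$ propagates $L$, and let $I=\{i\mid L_i\mu=L\}$. Write $\mu=\theta_I\mu'$ and let $\rho$ be the restriction of $\mu'$ to $\operatorname{vars}(D_I)$. Then $\rho$ is a solution and $L$ is an instance of $H_I\rho$. Since $L$ is unassigned, $H_I\rho$ is not true, so it lies in $F$.

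*Conflict detection* is the same problem with $I=\emptyset$ as the only factor. Our algorithm and its analysis apply to it unchanged. A clause set is handled by one copy of the algorithm per clause, and the bounds add up.

### 3.2 Benchmark: Offline Watch Schedules

A certificate is a set of edges in a directed graph that changes with the trail. The graph is never built as a whole.

#### The Calculus State

The main nodes are *goals*, of two kinds.

- A *task* $\langle I,\sigma,h,g\rangle$ has a factor $I$, a ground substitution $\sigma$ with $\operatorname{dom}(\sigma)\subseteq\operatorname{vars}(D_I)$, a horizon $h$, and a budget $0\le g\le\gamma$. It *covers* a solution $\rho$ of $I$ if $\rho$ extends $\sigma$ and $D_I\rho$ is false in $M|h$. Tasks play the role of clause instances.
- A *test* $[D,\sigma,h]$ asks whether $D\sigma$ has an instance that is false in $M|h$. Here $D$ is a submultiset of some $D_I$, or $D=\{\operatorname{comp}(H_I)\}$. The ground substitution $\sigma$ is always restricted to $\operatorname{vars}(D)$, so many goals can share a test.

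The *value* of a test is $1$ if the answer is yes and $0$ otherwise. Tasks have value $0$. When an entry leaves the trail, all nodes with that horizon disappear together with their edges.

A state $W$ is a finite set of *held* edges, each labelled $0$ or $1$. Every node is a *scan* or a *choice*. A scan is *settled* by $W$ if all its present outgoing edges are held. There are three special kinds of scans:

- The *root* has value $0$ and one edge to each *top task* $\langle I,\emptyset,\infty,\gamma\rangle$.
- The *empty test* $[\emptyset]$ has value $1$ and no edges.
- A *unit test* $[\{L\},\sigma,h]$ with $L\sigma$ ground has one edge to $[\emptyset]$ if $L\sigma$ is false in $M|h$, and no edge otherwise.

All other goals are choices.

#### The Calculus Rules

The rules list the outgoing edges of a choice $G$ and say which held edges settle it. For a task, $D$ denotes $D_I$. The first two rules introduce further scans, each with the same value as $G$.

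**Watch** (tasks and tests). Let $L\in D$ with $L\sigma$ non-ground, and let $X$ be $\operatorname{vars}(L\sigma)$ or a one-element subset of it. Then $G$ has an edge to a scan, and this edge settles $G$. The scan has one edge for each distinct restriction $\tau|_X$ such that an entry of $M|h$ matches $L\sigma$ with $\tau$. That edge leads to $G$ with $\sigma$ replaced by $\sigma\cup\tau|_X$.

**Freeze** (tasks with $h=\infty$ and $D\ne\emptyset$). There is an edge to a scan, and it settles $G$. For each $L\in D$ and each entry $K$ matching $L\sigma$ with $\tau$, the scan has an edge to $\langle I,\sigma\cup\tau,K,g\rangle$.

**Forget** (tasks with $g>0$). For each $x\in\operatorname{dom}(\sigma)$ there is an edge to the task with $x$ unbound and budget $g-1$. Any one of these edges settles $G$.

**Satisfied** (tasks where $H_I\sigma$ is a ground literal). There is an edge to $[\{\operatorname{comp}(H_I)\},\sigma,\infty]$. It settles $G$ if its label is $1$.

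**Body** (tasks). There is an edge to $[D,\sigma,h]$. It settles $G$ if its label is $0$. If its label is $1$ and $\operatorname{vars}(H_I)\cap\operatorname{vars}(D)\subseteq\operatorname{dom}(\sigma)$, it settles $G$ and *reports* $H_I\sigma$.

**Drop** (tests). For each $L\in D$ there is an edge to $[D\setminus\{L\},\sigma,h]$. It settles $G$ if its label is $0$.

**Split** (tests). Divide $D\sigma$ into components connected by shared variables, each ground literal being a component of its own. If there are at least two, $G$ has an edge to the test of each component. One such edge with label $0$ settles $G$, and so do all of them together.

Watch corresponds to the creation of instances in TWFO. Freeze corresponds to DP, which examines a solution once, when its last entry arrives.

**Definition 2 (Certificates and Schedules).** A held edge is *sound* if it is present, its label is the value of its target, and its target is settled. A *certificate* is a state in which all held edges are sound and the root is settled.

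A *schedule* for a run is a sequence $W^*_0,\dots,W^*_T$ of certificates for the successive trails. With $W^*_{-1}=\emptyset$, its *cost* and *size* are
$$\mathrm{cost}=\sum_{t=0}^{T}|W^*_t\setminus W^*_{t-1}|,\qquad \mathrm{size}=\max_t|W^*_t|.$$
The differences are between sets of labelled edges, so changing a label costs $1$. We write $\mathrm{OPT}$ for the least cost of a schedule, and $\mathrm{OPT}_s$ for the least cost of a schedule of size at most $s$.

A schedule may delete edges for free. It may also keep edges that the root does not currently reach.

Two small patterns will recur. If some literal of $D\sigma$ is ground and not false in $M|h$, the goal can be *blocked*: hold the Body edge if it is a task, and the Split edge to that literal if $|D|>1$. If $D\sigma$ is ground, the goal can be *evaluated*: hold the Body edge if it is a task, all Split edges, and the edges of the unit tests. Each pattern settles the goal with $O(k)$ edges.

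**Example 3.** Consider conflict detection for the clause in the introduction, with $M=P(a_1)\cdots P(a_n)$. The root edge and the Watch edge for $\neg Q(y)$ form a certificate, since the scan is empty. After pushing $Q(c)$, we add the scan edge to the task binding $y\mapsto c$, and let this task watch $\neg R(x,c)$. After pushing $R(a_1,c)$, we add one more scan edge and evaluate its target, which reports $\bot$. The cost does not depend on $n$.

#### Properties

**Lemma 4 (Soundness and Completeness).** The set $F$ reported by a certificate is sound and complete.

*Proof.* A reporting edge has the correct label $1$. So $\sigma$ extends to a solution $\rho$, and the variable condition of Body gives $H_I\rho=H_I\sigma$.

Now let $\rho$ be a solution of $I$ such that $H_I\rho$ is not true. The top task of $I$ is settled and covers $\rho$. Consider any settled task covering $\rho$. It cannot be settled by Satisfied, or by Body with label $0$.

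If it is settled by Watch or Forget, held edges lead to another settled task covering $\rho$. The same holds for Freeze: take the edge of the last entry that falsifies a literal of $D_I\rho$. By the next lemma all paths are finite. We therefore reach a task covering $\rho$ that reports $H_I\sigma=H_I\rho$. ∎

The competitive analysis will use only the following facts about the graph. Put $d=2k+4m+4\gamma+5$ and $b=(k+1)(m+3)$.

**Lemma 5 (Shape of the Graph).**

1. Nodes have fixed ranks in $\{0,\dots,d\}$ that strictly decrease along edges. The root has rank $d$.
2. Each choice $v$ has a fixed list of $b_v\le b$ edges. Holding more edges never unsettles it, and holding all of them with correct labels settles it.
3. If a node is settled and its held edges have correct labels, its value can be read off from these labels.

*Proof.* 1. Let $j=|\operatorname{vars}(D\sigma)|$. Give a test rank $2(|D|+j)$. Give a task rank $2(k+m)+2(1+j+2g+\chi)$, where $\chi=1$ if $h=\infty$ and $\chi=0$ otherwise. A Watch or Freeze scan has rank one less than its goal. Every rule decreases the rank.

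2. A task has at most $k(m+1)+m+3$ edges, and a test at most $k(m+1)+2k$. Monotonicity is immediate from the rules. If $D\sigma$ is non-ground, a Watch edge settles the goal. Otherwise Body or the Split edges do.

3. Only tests and their scans have varying values. The value of such a scan is the maximum of its labels, or $0$ if it has none. A test settled by Watch has the value on that edge. A test settled by Drop or Split has value $0$ if a settling edge has label $0$, and $1$ otherwise. ∎

For a scan $v$ we put $b_v=1$, however many edges it has.

### 3.3 A Circular Watch Scheme

The algorithm keeps a state $W$, initially empty. Every choice has a pointer into its cyclically ordered list of edges. A held edge is *stale* if its target is unsettled, or if its label differs from the value read off at its target. The procedure Repair runs at time $0$ and after every trail operation.

```
Step(v):                                  // v is unsettled
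 1  if v is a scan, let e be a present edge of v that is not held
 2  else advance the pointer of v, by at least one position,
         to the next edge e that is not held
 3  u := target of e
 4  if u is settled, hold e, labelled with the value read off at u
 5  else Step(u)

Repair:
 6  discard the held edges that are no longer present
 7  for r = 0, ..., d-1:
 8      while some held edge e with target u of rank r is stale:
 9          release e
10          if u is unsettled, Step(u)
11  while the root is unsettled, Step(root)
```

Line 10 is the key. Suppose many held edges lead to a node $u$ that has just become unsettled. Releasing them all is too expensive if the optimum repairs $u$ with a single edge. Insisting on repairing $u$ is too expensive if the optimum abandons it. One step per released edge balances the two risks.

#### Properties

**Lemma 6 (Invariants).** Whenever Step$(v)$ is called, all held edges whose target has smaller rank than $v$ are sound, and the edge $e$ exists. When Repair ends, $W$ is a certificate.

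*Proof.* We show by induction on $r$ that, throughout round $r$, all held edges with targets of rank below $r$ are sound.

As long as this holds, Lemma 5.3 shows that values read off at settled nodes of rank at most $r$ are correct. So Step adds only sound edges, and their targets have rank below $r$. Adding edges unsettles nothing. Releasing an edge affects only its source, which has rank above $r$. The claim is therefore preserved.

An edge with a target of rank $r$ is stale exactly if it is not sound, and no such edge is added in round $r$. So the round ends, and the claim then holds for $r+1$. The same reasoning applies to line 11 with $r=d$. The existence of $e$ follows from Lemma 5.2 and the definition of a settled scan. ∎

Fix any schedule $W^*_0,\dots,W^*_T$, and consider the graph formed by all edges that it ever holds. For a path in this graph, multiply the numbers $b_v$ over the sources $v$ of its edges. Let $\omega(u)\ge1$ be the largest such product over paths ending in $u$, the empty path included. Then
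$$\omega(u)\ \ge\ b_v\,\omega(v)\qquad\text{for every edge } (v,u) \text{ used by the schedule.}\tag{1}$$
We call $B=\max_u\omega(u)$ the *branching* of the schedule. Always $B\le b^d$.

For an edge $e$ of a choice $v$, let $\delta(e)\in\{1,\dots,b_v\}$ be the least positive number of moves that brings the pointer to $e$. For an edge of a scan let $\delta(e)=1$. With $W^*$ the current certificate of the schedule, define
$$\Psi=\sum_{e=(v,u)\,\in\, W^*\setminus W}\omega(v)\,\delta(e).$$
By (1), the term of $e=(v,u)$ lies between $\omega(v)$ and $\omega(u)\le B$.

**Lemma 7 (Progress).** A call Step$(v)$, including its recursion, never increases $\Psi$. If $W^*$ settles $v$, the call decreases $\Psi$ by at least $\omega(v)$.

*Proof.* We use induction on the rank of $v$. Let $e=(v,u)$ be the selected edge.

By Lemma 6, the held edges of $v$ have correct labels. So an edge of $v$ in $W^*\setminus W$ is not held at all. The pointer passes only held edges on its way to $e$. Hence, if $v$ is a choice, $\delta(e')$ decreases by at least $1$ for every edge $e'\ne e$ of $v$ in $W^*\setminus W$.

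*Case $e\in W^*$.* If line 4 holds $e$, it does so with the correct label. The term of $e$, which is at least $\omega(v)$, then disappears. Otherwise this term grows by at most $(b_v-1)\omega(v)$, and Step$(u)$ is called. Since $W^*$ is a certificate, it settles $u$. By induction and (1), the recursive call decreases $\Psi$ by at least $\omega(u)\ge b_v\omega(v)$. The net decrease is at least $\omega(v)$.

*Case $e\notin W^*$.* Selecting $e$ increases no term. Neither does line 4, and by induction line 5 does not increase $\Psi$. Suppose that $W^*$ settles $v$. Then $v$ is a choice, because $W^*$ holds every edge of a scan it settles. Since $W$ does not settle $v$, monotonicity gives an edge $e'$ of $v$ in $W^*\setminus W$. Its term decreases by at least $\omega(v)$. ∎

**Theorem 8 (Competitiveness).** Repair always terminates. For every schedule with branching $B$, the whole run makes at most $d^2B\cdot\mathrm{cost}$ calls of Step.

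*Proof.* Let $q$ count the calls made in line 11. The potential starts at $0$ and is never negative. We follow its changes.

- Replacing $W^*_{t-1}$ by $W^*_t$ adds at most $B\,|W^*_t\setminus W^*_{t-1}|$.
- Line 6 changes nothing, since $W^*_t$ contains only present edges.
- Suppose line 9 releases a labelled edge that is not in $W^*_t$. Then $\Psi$ is unchanged, and line 10 does not increase it.
- Suppose line 9 releases a labelled edge $(v,u)$ of $W^*_t$. Then $\Psi$ grows by at most $\omega(u)$. The label was correct, so the edge was stale because $u$ was unsettled. Line 10 therefore calls Step$(u)$. Since $W^*_t$ settles $u$, this decreases $\Psi$ by at least $\omega(u)$.
- Each call in line 11 decreases $\Psi$ by at least $1$.

Thus $q\le B\cdot\mathrm{cost}$ at every moment. Some schedule exists, namely the one holding all edges reachable from the root. So Repair terminates.

It remains to count all calls. A call from line 10 or 11 leads to at most $d$ calls in total and adds exactly one edge. Let each call from line 11 create a token and put it on the edge it adds. Let each call from line 10 move the token of the released edge to the edge it adds. Every held edge then carries a token. A move decreases the rank of the target, so each token is placed at most $d$ times. There are at most $d^2q$ calls. ∎

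If no path of the schedule uses more than $\ell$ choice edges, then $B\le b^\ell$. For fixed $\ell$ the factor in Theorem 8 is therefore polynomial in $k+m+\gamma$. The algorithm does not need to know $\ell$.

**Remark 9 (Tightness for General Graphs).** From Lemma 5 alone, no deterministic online algorithm can obtain a ratio below $B/2$. Put below the root a complete $b$-ary tree of choices of depth $\ell$, each settled by any one edge. The leaves are empty scans and all values are $0$. In each of $N$ rounds, pick a leaf into which the algorithm holds an edge. Give it an edge to an empty scan, and then remove that edge again.

The algorithm must add or release an edge in every round, so it adds at least $N/2$ edges. Holding the path to the least often picked leaf costs at most $\ell+1+N/b^\ell$, and this schedule has $B=b^\ell$.

#### Bounded Memory

TWFO never removes an instance. In our scheme the flush-when-full rule from paging suffices to bound memory. Given $p\ge1$, we *reset* $W$ and all pointers before a call in line 11 whenever $2p$ such calls have been made since the last reset.

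**Lemma 10 (Resets).** There are at most $2pd^2$ calls of Step between resets. If a schedule satisfies $B\cdot\mathrm{size}\le p$, the run terminates after at most $2d^2B\cdot\mathrm{cost}$ calls.

*Proof.* The token argument gives the first claim. We always have $\Psi\le B\cdot\mathrm{size}\le p$, so a reset increases $\Psi$ by at most $p$. There are at most $q/(2p)$ resets. Hence $q\le B\cdot\mathrm{cost}+q/2$ at every moment. ∎

## 4 Evaluation

The evaluation is analytical. We first turn the bound on steps into a bound on time. We then bound $\mathrm{OPT}$ by constructing offline schedules. Each such bound carries over to the online algorithm.

### 4.1 Implementation

**Lemma 11 (Data Structures).** The scheme can maintain $F$ in time $O_C(T+N)$, where $N$ is the number of calls of Step. It uses memory $O_C(1+|M|+N')$, where $N'$ counts the calls since the last reset. A solution explaining a given member of $F$ can be found in time $O_C(1)$.

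*Proof.* *Index.* Consider a literal $L$ that may occur in a goal, a ground substitution $\sigma$ on some of its variables, and a set $X$ of its other variables. We keep the list of distinct restrictions $\tau|_X$ over the entries matching $L\sigma$. It is ordered by the earliest entry that produces each item. A list is stored only if it is non-empty or in use.

An entry concerns $O_C(1)$ lists. An item disappears exactly when its earliest entry is removed, and it is then last in its list. So the index takes time $O_C(T)$ and memory $O_C(|M|)$.

*Nodes.* A node receives a record in a dictionary when Step first inspects it. The record has the pointer and the held incoming and outgoing edges, grouped by label. A scan other than the root and $[\emptyset]$ has a cursor in its index list; a Freeze scan has one cursor per literal. It keeps an edge record for each item up to the cursor, and a list of those edges that are not held.

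Such a scan is settled exactly if this list is empty and no item within its horizon follows a cursor. Line 1 takes an edge from the list or advances a cursor. So one call of Step, without its recursion, takes time $O_C(1)$ and creates $O_C(1)$ records.

*Backtracking.* Each entry links to the edge records of its items and to the records with that horizon. Removing the entry deletes these records and moves the affected cursors back. We charge this, and the cost of resets, to the creation of the records.

*Stale edges.* An edge can become stale only if its target loses a held edge or is a scan that gains an edge. In the first case we queue the target by rank when the loss occurs. For the second case, a scan with horizon $\infty$ subscribes to its index lists while it has a held incoming edge. It is queued when one of them grows.

A scan queued in this way stays unsettled until it is processed, because earlier calls start at other nodes of no greater rank. So one of its incoming edges is released, which pays for the notification. At a queued node, each stale incoming edge is found in time $O_C(1)$. Every released or discarded edge was added by an earlier call.

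*Output.* We keep $F$ in a dictionary, with links to the reporting edges. Following settling edges with label $1$ from a report yields a solution. ∎

**Theorem 12 (Optimality).** Fix $C$ and $\gamma$.

1. The circular watch scheme maintains a sound and complete set $F$ online, in total time $O_C(T+\mathrm{OPT})$ on every run.
2. Given $s\ge1$, the scheme with resets and $p=b^ds$ uses memory $O_C(s+|M|)$. On every run that has a schedule of size at most $s$, it maintains such a set in total time $O_C(T+\mathrm{OPT}_s)$.

*Proof.* Correctness follows from Lemmas 4 and 6. The bounds follow from Theorem 8, Lemmas 10 and 11, and $B\le b^d$. ∎

### 4.2 Comparison with TWFO and DP

TWFO keeps a set $O$ of instances $(E;A_1;A_2)$ with two interchangeable watched literals. Instances are never removed, and a non-ground watch never moves. We consider the *reasonable* runs of [5] from an empty trail. These exhaust the rules CreateInstance, UpdateWatched and FactorizeWatched after each push or backtrack. In the resulting *rest states*, every instance has the following properties.

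- **(T1)** If $A_1$ is non-ground and an entry matches it with $\tau$, then $E\tau$ is in $O$.
- **(T2)** $A_1\ne A_2$ unless all literals of $E$ are equal. If $A_1,A_2$ have a most general unifier $\eta$ and $E\eta$ has two different literals, then $E\eta$ is in $O$.
- **(T3)** If $A_1$ is false, then on the part of the trail before $\operatorname{comp}(A_1)$, either $A_2$ is true or all literals of $E$ other than $A_1,A_2$ are false.

(T1) and (T2) restate that the rules are exhausted, together with the lemma "Invariants" of [5]. (T3) combines its lemmas "Two-Watched Invariants" and "Watched Literals are Rightmost".

A *hit* is a pair of a watch and an entry that matches the watched literal in some rest state. Each pair is counted once per placement of the watch. The implementation in [5] retrieves every hit. The *work* of a TWFO run is one plus the number of its rule applications and hits. In particular, it is at least $T$.

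**Lemma 13 (Simulation of TWFO).** For every reasonable TWFO run from an empty trail with $C$ among its initial clauses, $\mathrm{OPT}=O_C(\text{work})$.

*Proof.* A task with an empty body is evaluated once and for all. For the other factors, define a *view* of an instance $E$. It consists of an ordering $E=C\mu$ of the literals and a factor $I$ with $D_I\neq\emptyset$. We require that the literals $L_i\mu$, $i\in I$, have a most general unifier $\vartheta$ with
$$C\mu\vartheta=C\theta_I\sigma,$$
literal by literal and after renaming variables, where $\sigma$ is ground and $\operatorname{dom}(\sigma)\subseteq\operatorname{vars}(D_I)$. The view determines $\sigma$, and we call $\langle I,\sigma,\infty,\gamma\rangle$ its task. An instance has at most $k!\,2^k$ views. The top tasks belong to views of $C$.

Most general unifiers do not depend on the order in which equations are solved. This gives two facts.

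- (a) If $\eta$ is more general than $\vartheta$, then $E\eta$ has a view with the same task.
- (b) Suppose an entry matches $A_i\vartheta\in D_I\sigma$ with $\tau$, and hence matches $A_i$ with some $\tau'$. Then $E\tau'$ has a view with task $\langle I,\sigma\cup\tau,\infty,\gamma\rangle$.

Call a watch $A_i$ *relevant* if $A_i\vartheta\in D_I\sigma$. In each rest state, every view contributes edges according to the first case that applies.

1. *Some relevant $A_i\vartheta$ is non-ground.* The task watches it, binding all its variables. By (T1) and (b), each target of the scan is the task of a view. The watch $A_i$ never moves, so we keep this choice for the rest of the run.
2. *Some relevant $A_i\vartheta$ is ground and not false.* Block the task with it.
3. *No watch is relevant, or some relevant $A_i$ is non-ground.* The view contributes nothing. We claim that an instance with fewer variables has a view with the same task. If no watch is relevant, then $A_1\vartheta=A_2\vartheta=H_I\sigma\notin D_I\sigma$, and (T2) and (a) apply. Otherwise $A_i\vartheta$ is false, and (T1) and (b) apply with empty $\tau$.
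4. *Otherwise* every relevant watch is ground and false, and we may assume that $A_1$ is relevant. Apply (T3). If $A_2$ is true before $\operatorname{comp}(A_1)$, it is not relevant. So $A_2=H_I\sigma$, and we use Satisfied. In the other alternative all of $D_I\sigma$ is ground and false, and we evaluate the task.

By induction on the number of variables, the task of every view is settled. Together with the root edges, the contributed edges form a certificate.

In case 1 a view adds one Watch edge and at most one scan edge per hit. In the other cases it contributes $O(k)$ edges. These change only when a watch of $E$ moves, or when the entry of one of its hits is pushed or removed. For case 4 this holds because (T3) refers only to the trail before $\operatorname{comp}(A_1)$. Summing over all views gives the bound. ∎

DP reacts to a pushed entry $K$ by starting a search from each literal of $C$ that $K$ matches. A call of the search treats one literal. It returns if that literal is true. Otherwise it recurses on every matching entry, and also on the alternative that the literal is, or unifies with, the propagated one. We consider DP *without its early exit* at the first conflict. This makes no difference for pushes that cause no conflict.

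**Lemma 14 (Simulation of DP).** If DP without early exit makes $N$ calls, under any rule for choosing the next literal, then $\mathrm{OPT}=O_C(1+N)$.

*Proof.* Evaluate a top task with an empty body, and let the others use Freeze. With each task $\langle I,\sigma,K,\gamma\rangle$ that we reach, we associate a call made for $K$. In that call the treated literals in $I$ were taken as the propagated one, and the other treated literals were matched. Its substitution is more general than $\theta_I\sigma$. The targets of the Freeze scan are associated with initial calls.

If no literal is left, evaluate the task. Otherwise let $L_j$ be the literal the call treats.

- Let $j\in I$. If the call returns because the literal is true, use Satisfied. Otherwise the unification succeeds, and we continue with the same task and the resulting call.
- Let $j\notin I$. If $L_j\theta_I\sigma$ is non-ground, watch it, binding all its variables. Each scan edge corresponds to a recursive call. If it is false, continue with the same task and the call for its entry. Otherwise block the task.

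All these edges remain sound until $K$ is removed. Each pair of a call and a factor accounts for $O(k)$ of them. ∎

So the scheme keeps up with both algorithms of [5], with DP taken without early exit. A schedule may also mix Watch and Freeze from instance to instance and over time. The next lemma shows that the gain can be large.

**Lemma 15 (Separation).** Let $C=\neg P_1(z,x_1)\lor\dots\lor\neg P_k(z,x_k)$ with $k\ge3$. For every $n$ there is a run of length $O(k^4n)$ with these properties:

1. The circular watch scheme makes a number of calls that is polynomial in $k+\gamma$ and independent of $n$.
2. Every reasonable TWFO run on it creates at least $n^{k-2}$ instances.
3. DP with any fixed literal order makes at least $n^{k-2}$ calls.

*Proof.* A *phase* omits two indices. For every other index $l$ it pushes $P_l(c,a_1),\dots,P_l(c,a_n)$, and then it empties the trail. A *round* has one phase for each pair of indices, and the run has $2k$ rounds. The clause is never a conflict and never propagates. (TWFO backtracks only after a conflict. Auxiliary clauses and pushes over fresh predicates can supply these without affecting $C$.)

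1. In each phase, each of the $k+1$ top tasks watches a body literal whose index is omitted. All these scans are empty. The schedule has cost $O(k^4)$ and branching at most $b$. Apply Theorem 8.

2. Fix $\bar t\in\{a_1,\dots,a_n\}^k$. Let $E_S$ be the instance of $C$ obtained by instantiating the literals with $l\in S$ to $\neg P_l(c,t_l)$. Suppose that $E_S$ is in $O$ and $|S|\le k-3$.

In the next round there is a rest state in which all ground literals of $E_S$ are false. No literal of $E_S$ is true, so by (T3) neither watch is false. Hence $E_S$ watches a non-ground literal with some index $l\notin S$, and it does so forever. By (T1), $E_{S\cup\{l\}}$ is in $O$ after one more round.

At the end, $O$ therefore contains for every $\bar t$ some $E_S$ with $|S|=k-2$. One such instance serves only $n^2$ of the $n^k$ tuples.

3. In the phase omitting the last two literals of the order, DP visits all $n^{k-2}$ combinations of the others. ∎

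### 4.3 Structured Clauses

Finally, we show that the benchmark attains three worst-case bounds from dynamic query evaluation. For conjunctive queries these bounds are due to Abo Khamis et al. [2], Berkholz et al. [3] and Kara et al. [13], respectively. The schedules below adapt their ideas and the join analysis of [16]. What is new is that a single algorithm meets all three without computing decompositions or degrees.

A *tree decomposition* of $D_I$ is a tree of sets of variables, called bags. The variables of each literal lie in a common bag, and the bags containing any given variable are connected. A *cover* of a bag assigns weights $\lambda_L\ge0$ to the literals so that $\sum_{L\ni x}\lambda_L\ge1$ for every $x$ in the bag.

Let $w\ge1$ be least such that every $D_I$ has a tree decomposition with two properties: each bag has a cover of total weight at most $w$, and the root bag contains $\operatorname{vars}(H_I)\cap\operatorname{vars}(D_I)$. For conflict detection on a non-ground clause, $w$ is its fractional hypertree width.

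A clause is *hierarchical* if, for any two variables, the sets of literals containing them are nested or disjoint.

**Corollary 16 (Worst-Case Bounds).** The total time of the circular watch scheme is

1. $O_C(T^w)$ on runs without backtracking;
2. $O_C(T)$ for conflict detection on a hierarchical clause;
3. $O_C(T\sqrt n)$ for conflict detection on $\neg R(x,y)\lor\neg S(y,z)\lor\neg U(z,x)$, if $\gamma\ge1$ and $n\geq 1$ is the largest trail length.

*Proof.* By Theorem 12 it suffices to give schedules. We may split backtracks into single removals, since merging steps of a schedule does not increase its cost.

**1.** Fix $I$ and its decomposition. Order the variables of $D_I$ by the depth of their topmost bag, putting those of $H_I$ first. Let $N_L(\sigma)$ count the entries of the *final* trail that match $L\sigma$. Call $\sigma$ *live* if $N_L(\sigma)\ge1$ for all $L\in D_I$.

A goal containing a literal with $N_L(\sigma)=0$ watches that literal or is blocked by it. Any other task binds the next variable, until those shared with $H_I$ are bound, and then uses Body. Any other test holds all Split edges if it has several components. Otherwise it binds its first unbound variable, if there is one.

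To bind $x$, a goal uses Watch with $X=\{x\}$ on a literal $L\ni x$ that minimizes $N_L(\sigma)$. All literals of $D_I$ containing $x$ belong to that goal, and restrictions of live substitutions are live. So by induction every goal that binds a variable in this way has a live substitution.

We claim that $Y=\operatorname{dom}(\sigma)$ and $x$ lie in one bag. For a task this is the root bag. For a connected test, the bags containing its unbound variables form a subtree, whose top is the topmost bag of $x$. Each $y\in Y$ occurs in a bag of this subtree and precedes $x$ in the order. So $y$ also occurs in its top.

Let $\lambda$ be a cover of this bag with weight at most $w$. For fixed $D$, $Y$ and $x$, the number of scan edges is at most
$$\sum_{\sigma\text{ live}}\ \min_{L\ni x}N_L(\sigma)\ \le\ \sum_{\sigma\text{ live}}\ \prod_{L\in D_I}N_L(\sigma)^{\lambda_L}\ \le\ \prod_{L\in D_I}N_L(\emptyset)^{\lambda_L}\ \le\ T^w,$$
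where $\sigma$ ranges over substitutions with domain $Y$. The middle step is Friedgut's inequality [11]. It states that if $\lambda$ covers $Y$ and each $f_L\ge0$ is a function of the assignment to $Y\cap\operatorname{vars}(L)$, then $\sum_\sigma\prod_Lf_L(\sigma)^{\lambda_L}\le\prod_L(\sum f_L)^{\lambda_L}$.

Thus there are $O_C(T^w)$ edges in all. At each time we hold those that are present, which gives a certificate. Each edge appears once and changes its label at most once.

**2.** Call a test $[D,\sigma,\infty]$ with $\emptyset\ne D\subseteq C$ *regular* if every bound variable occurs in every literal of $D$. A regular test with several components holds all Split edges. If it is connected and non-ground, hierarchy gives an unbound variable $x$ occurring in all its literals. It then uses Watch with $X=\{x\}$ on a fixed literal. In both cases the resulting tests are regular.

Say that an entry *touches* a test if it matches a literal of $D\sigma$. The top task uses Body. We hold all edges reachable, under these choices, from the root or from a touched regular test. An untouched test has value $0$, and only $O_C(1)$ edges are reachable from it.

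An entry touches $O_C(1)$ regular tests, because the entry, the matched literal and $\operatorname{dom}(\sigma)$ determine $\sigma$. Pushing or removing the entry affects the values and scans of these tests only. Each of them has $O_C(1)$ held incoming edges, since the substitution of a parent is a restriction of its own. So each operation costs $O_C(1)$.

**3.** Cut the run into epochs of $n$ operations. At most $2n$ entries are on the trail during an epoch. Call a term *heavy* if it is an argument of more than $\sqrt n$ of them, and *light* otherwise. There are $O(\sqrt n)$ heavy terms.

A *pair task* has horizon $\infty$ and binds exactly two variables, both to heavy terms. We keep all $O_C(n)$ pair tasks settled throughout the epoch. Each uses Body and splits off its ground literal. The remaining test watches one of its two literals, and the resulting tests are evaluated. An entry concerns $O_C(\sqrt n)$ pair tasks and $O(1)$ edges of each. This costs $O_C(n^{3/2})$ per epoch.

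The top task watches $\neg U(z,x)$, binding both variables. A resulting task that is not a pair task watches a literal containing $y$ and a light term. Every ground task obtained in this way is created by a pair of entries, and there are $O(n^{3/2})$ such pairs. If two of its variables have heavy values, it forgets the third and reaches a pair task. The label of that edge never changes. Otherwise it is evaluated.

While an evaluated task exists, its edges change only when an entry $K$ matching its third literal is pushed or removed. This $K$ has a light argument, which also occurs in one of the two creating entries. That entry and $K$ determine the task. So an operation affects $O(\sqrt n)$ evaluated tasks.

Each epoch costs $O_C(n^{3/2})$. Since $n\le T$, there are $O(T/n)$ epochs. ∎

## 5 Conclusion

For a fixed clause and a fixed generalization budget, knowing the future improves a watch schedule by at most a constant factor. This remains true when the online algorithm is charged for all its computation and the offline schedule only for its additions. It also remains true under a memory budget. A circular pointer per goal and one repair step per released edge are enough.

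Three questions remain. First, the factor $B$ is necessary for general graphs, but we do not know whether graphs arising from clauses force an exponential dependence on the clause size. Second, the calculus has no joins between materialized intermediate relations. We therefore do not claim the bounds obtained with such views, for example those in [1]. Third, the scheme has not been implemented. Theorem 8 holds for every subset of the rules that preserves Lemma 5.2, so an implementation can trade the strength of the benchmark for a smaller constant.
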